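# Optimal Network Estimation from Point Process Data in the Monotone Single Index Multi-variate Autoregressive Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence networks are often learned from event counts, and the link between past activity and future event rates is rarely known. We determine how accurately the edge weights can be estimated in this setting, for the Poisson and Bernoulli versions of the monotone single index multi-variate autoregressive model (SIMAM) of Gao and Raskutti (2021). No mixing, stationarity, restricted eigenvalue or identifiability condition is imposed on the trajectory. For a node with $s$ parents and typical weights, the optimal error from $T$ time points is $\delta^{1+o(1)}$, where $\delta$ is given explicitly by the random coding and expurgated exponents of information theory. The rate is the parametric $T^{-1/2}$ exactly when the baseline activity of the parents has entropy at least $\frac12\log T$. Below this threshold there is a cube-root phase. For fixed $s$, the optimal error has exact order $(\log\log T/\log T)^s$ for Poisson data and does not vanish for Bernoulli data. In every phase, the signed graph can be recovered in polynomial time.

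## 1 Introduction

Crime reports, social media posts and neural spikes are recorded as counts on the nodes of a network. A central task is to learn which nodes drive which others, and how strongly.

Generalized linear autoregressions require the link function to be specified. Gao and Raskutti (2021) removed this requirement through the model
$$\mathbb E(X_{t,j}\mid X_{t-1})=f_j^*(u_j^*\cdot X_{t-1}),$$
where $u_j^*$ is sparse and $f_j^*$ is unknown and monotone. Up to model constants, they bound the error for $u_j^*$ by $\epsilon_j+T^{-1/3}\sqrt{s\log(TM)}$. Here $M$ is the number of nodes, and $\epsilon_j$ is the slack in an identifiability condition assumed for the observed trajectory. Both of their applications use count data.

For counts, that assumption contains the main difficulty. With an unknown monotone link, the data reveal only how $u_j^*$ orders the activity patterns of the parents. These patterns are lattice points, so a small change of weights is visible only through pairs of patterns that are nearly tied. The attainable accuracy depends on whether such pairs exist, how often they occur, and in which directions they point. This paper answers these questions and obtains the optimal rate.

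### 1.1 Related works

With a known link, Hall et al. (2018) and Mark et al. (2019) obtain nearly parametric rates for sparse point process networks. Our lower bound shows that this can fail completely when the link is unknown.

For independent data, cube-root bounds in the monotone single index model are due to Balabdaoui, Durot and Jankowski (2019) and Dai et al. (2021). The latter verify their identifiability condition for Gaussian mixtures. Root-$n$ results, such as Ichimura (1993) and Balabdaoui, Groeneboom and Hendrickx (2019), require continuous covariates.

It is known in econometrics that purely discrete covariates can leave an index only partially identified. Komarova (2013) and Khan et al. (2023) describe and estimate identified sets, and Komarova also treats a covariate whose support becomes dense. We are not aware of earlier optimal rates for the index under Poisson or Bernoulli covariates, even for independent data.

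Several tools are borrowed:

- The exponents and the two union bounds in Lemma 2 come from Gallager (1965). See Csiszár (1982) for linear source codes and Barg and Forney (2002) for typical codes.
- Second moments for nearly vanishing signed sums go back to Karmarkar et al. (1986). The rank argument in Lemma 6 follows Zyablov and Pinsker (1981).
- Algorithm 2 combines order comparisons (Han, 1987) with estimation by pairwise tests (Birgé, 1983).
- The first step of Algorithm 1 is calibrated boosting (Hébert-Johnson et al., 2018; Gopalan et al., 2023), analyzed with the inverse-link argument of Kalai and Sastry (2009).

### 1.2 Contributions

- Theorem 1 gives matching upper and lower bounds for typical weights, in one formula covering all phases. The upper bound is uniform over the rest of the network.
- Theorem 2 gives exact orders for Poisson data with fixed in-degree: $(\log\log T/\log T)^s$ for typical weights and $\log\log T/\log T$ in the worst case.
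- Theorem 3 recovers the signed graph in polynomial time, even when the weights cannot be estimated consistently.

Two ingredients drive the upper bound. One is a sequential test that pools many weak comparisons under arbitrary feedback. The other is a proof that the near-ties of a random weight vector point in all directions orthogonal to it.

## 2 Preliminaries

### 2.1 Notations

We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the Euclidean norm, $\bar z=z/\|z\|$, and $H(\cdot)$ for entropy in nats. The uniform probability measure on the sphere $\mathcal S^{s-1}$ is $\sigma$. A *sign change* is a diagonal matrix $D$ with entries $\pm1$. Limits are taken as $T\to\infty$, and $s$ and $M$ may depend on $T$. Put
$$\tau=\frac{\log T}{s},\qquad \ell=\frac{\log T}{\log\log T},\qquad R=s^{2/3}+\ell .$$
Note that $R/\sqrt s\to\infty$. Standard facts (F1)–(F3) are collected in Section 7.9.

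### 2.2 The rate function

Let $\nu$ be the Poisson or Bernoulli law with mean $\lambda_-$, the baseline event rate. We also write $\nu$ for its $s$-fold product. With $B(k)=\sum_x\sqrt{\nu(x)\nu(x+k)}$ for $k\in\mathbb Z$, define
$$\Lambda(\rho)=\begin{cases}(1+\rho)\log\sum_{x\in\mathbb N}\nu(x)^{1/(1+\rho)},&0\le\rho\le1,\\[2pt] \rho\log\sum_{k\in\mathbb Z}B(k)^{1/\rho},&\rho\ge1.\end{cases}$$
The rate is
$$\boxed{\ \delta=\sup_{\rho\ge0}\big(Te^{s\Lambda(\rho)}\big)^{-1/(2+\rho)}\ }\tag{1}$$
Equivalently, $\delta=e^{-sa^*(\tau)}$, where $a^*(\tau)=\inf_{\rho\ge0}(\tau+\Lambda(\rho))/(2+\rho)$ is Lipschitz in $\tau$.

For $\rho\le1$, the ratio $\Lambda(\rho)/\rho$ is a Rényi entropy. On $(0,\infty)$ it increases from $H(\nu)$ to $\log3$ in the Bernoulli case and to $\infty$ in the Poisson case. Hence
$$\delta\le\max\{T^{-1/2},e^{-sH(\nu)}\},\qquad \delta=T^{-1/2}\iff sH(\nu)\ge\tfrac12\log T.\tag{2}$$

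In the Poisson case $B(k)^2\le\lambda_-^{|k|}/|k|!$. Splitting the sum at $|k|=\sqrt\rho$ gives $\sum_kB(k)^{1/\rho}=O(\rho/\log\rho)$. Letting $\rho\to\infty$ in the Bernoulli case and taking $\rho=\tau$ in the Poisson case yields
$$\delta\ge3^{-s}\ \ \text{(Bernoulli)},\qquad \delta\ge\Big(\frac{c\log\tau}{\tau}\Big)^s\ \ \text{(Poisson, large }\tau).\tag{3}$$

## 3 Model and Algorithm

### 3.1 Monotone SIMAM for point process data

We observe $X_0,\dots,X_T\in\mathbb N^M$, with $X_0$ arbitrary. Given the past $\mathcal F_{t-1}$, the coordinates of $X_t$ are independent and are either all Poisson or all Bernoulli, with means
$$\lambda_{t,i}=f_i^*(u_i^*\cdot X_{t-1}).$$
Let $Z_{t,i}=X_{t,i}-\lambda_{t,i}$. We study one column of the network at a time. Fix a node $j$, let $S$ be the unknown support of $u_j^*$, and let $u\in\mathcal S^{s-1}$ list its nonzero entries.

### 3.2 Estimating the graph

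**Algorithm 1.** Let $k=\lceil T^{1/5}\rceil$ and $U=\lceil\log^2(MT)\rceil$.

1. For each node $i$, start from the function $p\equiv0$. The *dictionary* of $p$ consists of the functions $\pm\min(x_l,U)/U$ for $l\le M$ and $\pm\mathbf 1\{p(x)\ge c\}$ for $c\in[0,U]\cap(kU)^{-1}\mathbb Z$. While some $\phi$ in the dictionary satisfies
$$\operatorname{avg}_{1\le t<T}\,(X_{t+1,i}-p(X_t))\phi(X_t)>1/k,$$
replace $p$ by $p+\phi/k$ clipped to $[0,U]$. Perform at most $k^2U^2$ updates, and call the result $p_i$.
2. Compute $\widehat C_{ij}=\operatorname{avg}_{2\le t<T}X_{t+1,j}\,(X_{t,i}-p_i(X_{t-1}))$.
3. Report an edge $i\to j$, with the sign of $\widehat C_{ij}$, if $|\widehat C_{ij}|>T^{-1/20}$.

### 3.3 Estimating the weights

Two candidate vectors are compared on patterns that they order in opposite ways. Such patterns are paired as they arrive, so the coefficient of each response is fixed before that response is seen.

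**Algorithm 2.** The parameters are $r,\eta,m>0$ and the slope bound $\kappa$ of Section 4.1. Put
$$h=\eta/10,\qquad J=\lceil rR/h\rceil,\qquad n=\lfloor mT/(10J^2)\rfloor .$$
Call $d\in\mathbb Z^2$ *admissible* if $9\le d_1\le d_2+2$ and $d_2\le J$. Let $\mathcal N$ be a minimal $h/(2R)$-net within the unit vectors having the support and signs found by Algorithm 1. Let $x_t$ be the restriction of $X_t$ to this support.

1. For each ordered pair $w,w'\in\mathcal N$ with $\|w-w'\|\ge2r$, put $v=(w'-w)/\|w'-w\|$. For $\|x\|\le R$, define
$$\operatorname{cell}(x)=\big(\lfloor w'\cdot x/h\rfloor,\ \lfloor r\,v\cdot x/h\rfloor\big).$$
2. For each admissible $d$, run the following test over $t=1,\dots,T-1$.
   - Every cell $\alpha$ has a switch that waits alternately for $x_t$ to visit $\alpha$ and $\alpha+d$, starting with $\alpha$.
   - At an awaited visit, the switch flips. It records $-X_{t+1,j}$ for a visit to $\alpha$ and $+X_{t+1,j}$ for a visit to $\alpha+d$.
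   - If the total number of flips reaches $n$, sum all records up to and including that time. If the sum exceeds $\kappa hn$, then $w'$ *beats* $w$.
3. Output an unbeaten element of $\mathcal N$, or an arbitrary vector if there is none.

## 4 Main results

### 4.1 Assumptions

The constants $L$ and $0<\lambda_-<\lambda_+$ are fixed. In the Bernoulli case, $\lambda_+\le1-\lambda_-$.

**(A1) Links.** Every $f_i^*$ is non-decreasing and $L$-Lipschitz, with values in $[\lambda_-,\lambda_+]$.

**(A2) Sparsity.** Every $u_i^*$ is a unit vector with at most $s^*$ nonzero entries, and $s^*\log M=T^{o(1)}$. Node $j$ has $s$ parents, where $2\le s\le s^*$ and $s<M$.

**(A3) Signal.** We have $f_j^*(b)-f_j^*(a)\ge\kappa(b-a)$ for $-R\le a\le b\le R$, where $\kappa=T^{-o(1)}$ and $\kappa R\to0$.

Any fixed link whose derivative is bounded below by an inverse polynomial satisfies (A3). So does a rescaled logistic link when $s=O(\log T)$. The condition $\kappa R\to0$ can always be met by decreasing $\kappa$.

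Let $\mathcal P(u)$ be the set of all trajectory laws satisfying (A1)–(A3) with weights $u$ at node $j$. For $G\subset\mathcal S^{s-1}$, define
$$\operatorname{Err}(\hat u,G,\Delta)=\sup_{u\in G}\ \sup_{\mathbb P\in\mathcal P(u)}\mathbb P\big(\|\hat u-u_j^*\|>\Delta\big).$$

### 4.2 Optimal convergence rates

**Theorem 1.** *Consider the Poisson model, or the Bernoulli model with $s\to\infty$.*

*(a) For every $\epsilon\in(0,1)$ there are sets $G_T$, invariant under sign changes and with $\sigma(G_T)\to1$, such that Algorithms 1–2 with suitable deterministic parameters satisfy*
$$\operatorname{Err}(\hat u,G_T,\delta^{1-\epsilon})\to0.$$

*(b) If $\Delta_T=o(\delta/\sqrt s)$, then for every estimator and all sets $G_T$ with $\liminf\sigma(G_T)>0$,*
$$\operatorname{Err}(\hat u,G_T,\Delta_T)\to1.$$
*Part (b) also holds in the Bernoulli model with bounded $s$, and it holds even if $S$ is known.*

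In the cases covered by (a), we have $\delta\to0$ and, by (2), $s=\delta^{-o(1)}$. The two parts therefore identify the optimal error as $\delta^{1+o(1)}$.

**Remark 1 (the phases).** By (2), the parametric exponent holds exactly when $s\ge(1-o(1))\log T/(2H(\nu))$. Logarithmically many discrete parents can thus replace a continuous covariate.

The function $\Lambda$ is convex and has a corner at $\rho=1$. Its one-sided derivatives there are $H(\xi)<H(\xi-\xi')$, where $\xi,\xi'$ are independent with law proportional to $\sqrt\nu$. When $(\tau+\Lambda(1))/3$ lies between them, $\delta=(Te^{s\Lambda(1)})^{-1/3}$. For Bernoulli data, (3) gives an error floor that no amount of data removes.

**Theorem 2.** *Consider the Poisson model with fixed $s\ge2$.*

*(a) For every $\gamma>0$ there are a constant $C$, sets with $\sigma(G_T)\ge1-\gamma$, and an estimator with $\operatorname{Err}(\hat u,G_T,C\ell^{-s})\to0$. The conclusion of Theorem 1(b) holds for all $\Delta_T=o(\ell^{-s})$.*

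*(b) Let $G_T^{\rm all}=\{u:\min_i|u_i|\ge T^{-1/30}\}$. Some estimator has $\operatorname{Err}(\hat u,G_T^{\rm all},C/\ell)\to0$ for a constant $C$. Every estimator has $\operatorname{Err}(\hat u,G_T^{\rm all},\Delta_T)\to1$ if $\Delta_T=o(1/\ell)$.*

**Remark 2 (the identifiability slack).** For fixed $s$, all parent counts are at most $2\ell$ with probability tending to one. By (F2) and a union bound, most $u$ satisfy $|u\cdot\bar z|>c\ell^{-s}$ for every nonzero integer $z\in[-2\ell,2\ell]^s$. Every unit vector within $c\ell^{-s}$ of such a $u$ then gives the same fitted values with some monotone link. The condition of Gao and Raskutti, with curvature $\alpha_j$, therefore forces $\epsilon_j\ge c\sqrt{\alpha_j}\,\ell^{-s}$. In this regime the slack dominates their $T^{-1/3}$ term.

**Theorem 3.** *In both models, Algorithm 1 runs in time polynomial in $M$ and $T$. With probability tending to one uniformly under (A1)–(A3), it reports no false parent of $j$, and it reports every parent with $|u_{ji}^*|\ge T^{-1/30}$ with the correct sign.*

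## 5 Proof Overview

We state the main lemmas here and derive Theorems 1 and 2 from them. The lemmas and Theorem 3 are proved in the appendix.

### 5.1 Absorbing a change of weights into the link

Fix $S\not\ni j$. Give every node other than $j$ the constant link $\lambda_-$, and draw the coordinates of $X_0$ independently from $\nu$. Let $\mathbb P_{u,f}$ be the resulting law when node $j$ has weights $u$ and link $f$. Put
$$f_0(a)=\tfrac12(\lambda_-+\lambda_+)+2\kappa\max\{-2R,\min(a,2R)\}.$$

**Lemma 1.** *Let $u,u_0$ be unit vectors with $\|u-u_0\|\le1/(2\sqrt s)$. Suppose $\mathcal X\subset\mathbb N^s$ satisfies*
$$|(u_0-u)\cdot(x-x')|\le\tfrac12|u\cdot(x-x')|\qquad\text{for all }x,x'\in\mathcal X.\tag{4}$$
*For large $T$, there is a link $f$ with $\mathbb P_{u,f}\in\mathcal P(u)$ and*
$$\operatorname{TV}(\mathbb P_{u,f},\mathbb P_{u_0,f_0})\le C\|u-u_0\|\sqrt{sT\nu(\mathcal X^c)}+o(1),$$
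*uniformly in $u,u_0,\mathcal X$.*

**Lemma 2.** *Let $\gamma\in(0,1)$ and $r=\gamma\delta/(2\sqrt s)$. Let $\mathcal C_u$ be the set of $x$ for which some $x'\ne x$ satisfies $\nu(x')\ge\nu(x)$ and $|u\cdot(x-x')|\le r\|x-x'\|$. Outside a set of $u$ of measure at most $\gamma$, we have $Tsr^2\nu(\mathcal C_u)\le\gamma$.*

### 5.2 From reversed pairs to an error bound

A *matching* is a measure on pairs $(x,x')\in\mathbb N^s\times\mathbb N^s$ with $\|x\|,\|x'\|\le R/2$, whose two marginals are pointwise at most $\nu$.

Call $u$ *$(r,\eta,m)$-resolved* if the following holds. For every sign change $D$ and every unit $v$ with $|v\cdot Du|\le3/4$, some matching of mass at least $m$ is supported on pairs with
$$\eta\le Du\cdot(x-x')\le r\,v\cdot(x-x').$$
This property involves only $u$ and $\nu$, and not the dynamics.

**Lemma 3.** *Suppose $r\le1/2$ and $Tm\eta^5/r^3\ge T^\beta$ for a fixed $\beta>0$. Given the correct support and signs, Algorithm 2 has error at most $3r$ with probability tending to one, uniformly over $(r,\eta,m)$-resolved $u$ and $\mathbb P\in\mathcal P(u)$.*

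### 5.3 Typical weights are resolved

**Lemma 4.** *Let $s\to\infty$ and $0<\omega\le s^{-2}$. Let $V$ be a law on $\mathbb Z^s\setminus\{0\}$ invariant under permutations and sign changes. Suppose that, for some $N$ and a fixed $A$:*

1. *$\|z\|\le N$ and $\|\bar z\|_\infty^2\le A/s$ on the support of $V$;*
2. *$\max_zV(z)\le\omega/(s^3N)$;*
3. *the angle $\theta$ between two independent draws satisfies $\mathbb E[\sin^{-2}\theta;\ \sin\theta\ne0]\le s^A$.*

*Put $q=\sigma(|u_1|\le\omega)$ and $\mu_u(z)=V(z)\mathbf 1\{|u\cdot\bar z|\le\omega\}/q$. With probability $1-o(1)$ over $u\sim\sigma$,*
$$\mu_{Du}\{z:\ \omega/s^2\le Du\cdot z\le20s\omega\,v\cdot z\}\ge\frac1{30s}\tag{5}$$
*for all sign changes $D$ and all unit $v$ with $|v\cdot Du|\le3/4$. Moreover, for fixed $k\ge1$ and $\beta>0$,*
$$\max_D\ \mu_{Du}\big\{z:\ |\#\{i:z_i=k\}-\#\{i:z_i=-k\}|>\beta s\big\}=o_P(1/s).\tag{6}$$

The next lemma selects the patterns that attain the exponent in (1).

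**Lemma 5.** *Let $0<\tau_0<\infty$ and $0<a<a^*(\tau_0)$. There is a finitely supported exchangeable law $P$ of $(\xi,\xi')\in\mathbb N^2$, with marginal $P_1$, such that*
$$H(\xi-\xi')>a,\qquad \mathbb E\log\frac{P_1(\xi)}{\nu(\xi)}<\tau_0-2a,\qquad a+\mathbb E\log\frac{P(\xi,\xi')}{\nu(\xi)}<\tau_0-2a.$$

**Lemma 6.** *Let $s\to\infty$, $\tau\to\tau_0\in[0,\infty]$ and $\epsilon\in(0,1)$. There are $\omega\le\delta^{1-\epsilon/2-o(1)}$ and $m$, with $Tm\omega^2$ at least a fixed positive power of $T$, such that $u\sim\sigma$ is $(20s\omega,\omega/s^2,m)$-resolved with probability $1-o(1)$.*

**Lemma 7.** *Consider the Poisson model with fixed $s$, and let $\gamma>0$. Outside a set of measure at most $\gamma$, $u$ is $(r,\eta,T^{-2/3})$-resolved for deterministic $r\asymp\ell^{-s}$ and $\eta\asymp\ell^{1-s}$. Every $u$ is $(30s^{3/2}/\ell,\sqrt s,T^{-2/3})$-resolved. Both claims hold for large $T$.*

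### 5.4 Proofs of Theorems 1 and 2

*Upper bounds.* By (F2), $\sigma(G_T^{\rm all})\ge1-s^{3/2}T^{-1/30}\to1$. On this set, Theorem 3 supplies the support and signs. Lemmas 3 and 7 then give both upper bounds in Theorem 2.

Theorem 1(a) says that the infimum of $\sigma(G^c)+\operatorname{Err}(\hat u,G,\delta^{1-\epsilon})$, over parameters and sign-invariant sets $G$, tends to zero. It therefore suffices to treat subsequences of two kinds.

- If $s$ is constant, use Theorem 2(a) and (3), and let $\gamma\downarrow0$.
- If $s\to\infty$ and $\tau$ converges in $[0,\infty]$, use Lemma 6. Its parameters satisfy $Tm\eta^5/r^3=Tm\omega^2/(8000s^{13})$, so Lemma 3 applies. The error is at most $60s\omega\le\delta^{1-\epsilon}$.

*Lower bounds.* Suppose $\sigma(G_T)\ge2c$. Fix an integer $K$ and $\gamma<c$, and take $r$ from Lemma 2. Draw a uniformly random orthonormal pair $(u_0,v)$, and put
$$u^{(k)}=u_0\cos\frac{kr}{2K}+v\sin\frac{kr}{2K},\qquad k=1,\dots,K.$$
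Each $u^{(k)}$ is uniform and lies within $r/2$ of $u_0$. Their mutual distances are at least $r/(4K)$, which eventually exceeds $2\Delta_T$.

For some realization, at least $cK$ of these vectors belong to $G_T$ and satisfy the conclusion of Lemma 2. Each satisfies (4) with $\mathcal X=\mathcal C_{u^{(k)}}^c$. Lemma 1 gives corresponding laws within $C\sqrt\gamma+o(1)$ of $\mathbb P_{u_0,f_0}$ in total variation. The events $\{\|\hat u-u^{(k)}\|\le\Delta_T\}$ are disjoint. Under one of these laws, the estimator therefore succeeds with probability at most
$$1/(cK)+C\sqrt\gamma+o(1).$$
Letting $K\to\infty$ and $\gamma\downarrow0$ proves Theorem 1(b). With (3), this also completes Theorem 2(a).

For Theorem 2(b), normalize the vectors $(1+\vartheta,1,\dots,1)$, where $\vartheta_0\le\vartheta\le1.2\vartheta_0$ and $\vartheta_0=1/(8\ell)$. For integer $z\in[-2\ell,2\ell]^s$, separating the cases $\sum_i z_i=0$ and $|\sum_i z_i|\ge1$ gives
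$$|(\vartheta-\vartheta_0)z_1|\le\tfrac16\Big|\sum_iz_i+\vartheta z_1\Big|.$$
The normalizing constants agree up to a factor $1+o(1)$. So (4) holds on $\mathcal X=\mathbb N^s\cap[0,2\ell]^s$, with $u_0$ corresponding to $\vartheta_0$, and $T\nu(\mathcal X^c)\to0$. Take $K$ equally spaced values of $\vartheta$. The resulting vectors are separated by order $1/(K\ell)$, and the preceding argument applies. ∎

## 6 Conclusion

With point process data and unknown links, the graph and its weights have different statistical difficulty. The signed graph is recoverable in every phase. The optimal accuracy for typical weights is given by (1), and it improves as the number of parents grows to the entropy threshold. Feedback does not change this exponent: the lower bound uses independent parents, while the upper bound allows every network satisfying (A1)–(A3).

Algorithm 2 takes time $T^{O(s)}$, and its parameters depend on $s$, $\lambda_-$ and $\kappa$. We have not shown that the same rate is attainable in polynomial time when $s\to\infty$. The $\delta^{o(1)}$ factor in that regime also remains open.

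## References

- Balabdaoui, F., Durot, C. and Jankowski, H. (2019). Least squares estimation in the monotone single index model. *Bernoulli*.
- Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Statist.*
- Barg, A. and Forney, G. D. (2002). Random codes: minimum distances and error exponents. *IEEE Trans. Inf. Theory*.
- Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*.
- Cassels, J. W. S. (1959). *An Introduction to the Geometry of Numbers*. Springer.
- Csiszár, I. (1982). Linear codes for sources and source networks: error exponents, universal coding. *IEEE Trans. Inf. Theory*.
- Dai, R., Song, H., Barber, R. F. and Raskutti, G. (2021). Convergence guarantee for the sparse monotone single index model. arXiv:2105.07587.
- Gallager, R. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*.
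- Gao, Y. and Raskutti, G. (2021). Improved prediction and network estimation using the monotone single index multi-variate autoregressive model. arXiv:2106.14630.
- Gopalan, P., Hu, L., Kim, M., Reingold, O. and Wieder, U. (2023). Loss minimization through the lens of outcome indistinguishability. *ITCS*.
- Hall, E., Raskutti, G. and Willett, R. (2018). Learning high-dimensional generalized linear autoregressive models. *IEEE Trans. Inf. Theory*.
- Han, A. (1987). Non-parametric analysis of a generalized regression model. *J. Econometrics*.
- Hébert-Johnson, Ú., Kim, M., Reingold, O. and Rothblum, G. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. *J. Econometrics*.
- Kalai, A. and Sastry, R. (2009). The Isotron algorithm: high-dimensional isotonic regression. *COLT*.
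- Karmarkar, N., Karp, R., Lueker, G. and Odlyzko, A. (1986). Probabilistic analysis of optimum partitioning. *J. Appl. Probab.*
- Khan, S., Komarova, T. and Nekipelov, D. (2023). Sharp and robust estimation of partially identified discrete response models. arXiv:2310.02414.
- Komarova, T. (2013). Binary choice models with discrete regressors: identification and misspecification. *J. Econometrics*.
- Mark, B., Raskutti, G. and Willett, R. (2019). Network estimation from point process data. *IEEE Trans. Inf. Theory*.
- Zyablov, V. and Pinsker, M. (1981). List concatenated decoding. *Probl. Inf. Transm.*

## 7 Appendix

Throughout, $T$ is sufficiently large.

### 7.1 Proof of Lemma 1

By (4), the rule $g(u\cdot x)=(u_0-u)\cdot x$ for $x\in\mathcal X$ defines a $\frac12$-Lipschitz function. Extend it to $\mathbb R$ with the same constant, and clip it to $[-\Gamma,\Gamma]$, where
$$\Gamma=2\ell\sqrt s\,\|u-u_0\|\le R.$$
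Set $f(a)=f_0(a+g(a))$. This function is non-decreasing and $3\kappa$-Lipschitz, and its slope on $[-R,R]$ is at least $\kappa$. Since $\kappa R\to0$, it satisfies (A1) and (A3).

A single count exceeds $2\ell$ with probability at most $T^{-2+o(1)}$. Thus all parent patterns lie in $[0,2\ell]^s$ with probability $1-o(1)$. In this box, $f(u\cdot x)=f_0(u_0\cdot x)$ for $x\in\mathcal X$. At the other points of the box, the two means differ by at most $4\kappa\Gamma\le\sqrt s\|u-u_0\|$.

Given the other nodes, the responses at $j$ are independent. On the box event, the conditional Kullback–Leibler divergence is therefore at most
$$Cs\|u-u_0\|^2\,\#\{t<T:X_{t,S}\notin\mathcal X\}.$$
Pinsker's and Jensen's inequalities finish the proof. ∎

### 7.2 Proof of Lemma 2

By (1), we can choose $\rho$ with $T(\delta/2)^{2+\rho}e^{s\Lambda(\rho)}\le1$. Put $p=r\sqrt s=\gamma\delta/2$. By (F2), each $z\ne0$ satisfies $|u\cdot\bar z|\le r$ with probability at most $p$.

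If $\rho\le1$, a union bound and $\min(1,y)\le y^\rho$ give
$$\mathbb E\,\nu(\mathcal C_u)\le\sum_{x:\nu(x)>0}\nu(x)\Big[p\sum_{x'}\Big(\frac{\nu(x')}{\nu(x)}\Big)^{1/(1+\rho)}\Big]^\rho=p^\rho e^{s\Lambda(\rho)}.$$
If $\rho\ge1$, then $\nu(x)\le\sqrt{\nu(x)\nu(x')}$ for the pairs defining $\mathcal C_u$. Hence
$$\nu(\mathcal C_u)\le\sum_{z\ne0}\mathbf 1\{|u\cdot\bar z|\le r\}\prod_iB(z_i).$$
Subadditivity of $y\mapsto y^{1/\rho}$ gives $\mathbb E[\nu(\mathcal C_u)^{1/\rho}]\le pe^{s\Lambda(\rho)/\rho}$.

In both cases, Markov's inequality gives $\nu(\mathcal C_u)\le\gamma^{-1}(\delta/2)^\rho e^{s\Lambda(\rho)}$ with probability at least $1-\gamma$. Multiply by $Tp^2$. ∎

### 7.3 Proof of Lemma 3

**Sizes and noise.** If some $u$ is resolved, then $m\le1$ and $\eta\le rR$. Thus $J\le11rR/\eta$. Since $R$ and $1/\kappa$ are $T^{o(1)}$, the hypothesis gives
$$\kappa^2h^2n/(RJ)\ge T^{\beta-o(1)}.\tag{7}$$
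The number of nonempty cells is $N_c\le12RJ/h=o(\kappa hn)$. There are at most $J^2$ admissible $d$, and $|\mathcal N|\le(5R/h)^s$. So there are $\exp(O(s\log T))=\exp(T^{o(1)})$ tests.

Each test sum has the form $\sum_tb_tX_{t+1,j}$. Here $b_t\in\{-1,0,1\}$ is $\mathcal F_t$-measurable, and at most $n$ of the $b_t$ are nonzero. By (F1) and (7), with probability $1-o(1)$ every test sum is within $\kappa hn$ of its *drift* $\sum_tb_tf_j^*(u\cdot x_t)$. We work on this event.

Suppose $\operatorname{cell}(x)-\operatorname{cell}(x')=d$ is admissible, and put $z=x-x'$. Then $r\,v\cdot z>(d_1-3)h$, so
$$w'\cdot z>8h,\qquad w\cdot z\le w'\cdot z-2r\,v\cdot z<(7-d_1)h\le-2h.\tag{8}$$
Let $u^\circ\in\mathcal N$ be nearest to $u$. Then $|(u^\circ-u)\cdot z|\le h$ whenever $\|z\|\le2R$.

**The point $u^\circ$ is unbeaten.** Take $w=u^\circ$. By (8), each completed cycle of a switch has $u\cdot z<0$, and so contributes a nonpositive amount to the drift. Incomplete cycles contribute negatively. No test sum exceeds $\kappa hn$.

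**The point $u^\circ$ beats every distant candidate.** Take $w'=u^\circ$ and $\|w-w'\|\ge2r$. Both vectors lie in one orthant, so
$$|v\cdot u|\le\tfrac12\|w-w'\|+\|u^\circ-u\|\le2^{-1/2}+\tfrac1{40}<\tfrac34.$$
If a test reaches $n$ flips, (8) and (A3) bound its drift below by
$$7\kappa h(n-N_c)/2-\lambda_+N_c\ge3\kappa hn.$$
Then $w$ is beaten. It remains to show that some test reaches $n$ flips.

Given $\mathcal F_{t-1}$, the pattern $x_t$ has the law of $\zeta+D\xi$, where $\xi\sim\nu$ is independent of $(\zeta,D)$.

- In the Poisson case, $D=I$ and $\zeta_i$ is Poisson with mean $\lambda_{t,i}-\lambda_-$.
- In the Bernoulli case, each coordinate is a mixture of Bernoulli laws with means $\lambda_-$ and $1-\lambda_-$. Accordingly, $(\zeta_i,D_{ii})$ is $(0,1)$ or $(1,-1)$.

In both cases $\mathbb E(\|\zeta\|^2\mid\mathcal F_{t-1})=O(s)$, so $\|\zeta\|\le R/2$ with conditional probability at least $1/2$.

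Fix such a pair $(\zeta,D)$. Take the matching for $Du$ and $Dv$, and map both endpoints by $x\mapsto\zeta+Dx$. The image pairs lie in the ball of radius $R$, and their differences satisfy
$$10h\le u\cdot z\le r\,v\cdot z\le rR.$$
Their cell displacement satisfies $d_1>8$, $d_2>d_1-3$ and $d_2<J+1$. It is therefore admissible.

Let all switches run until time $T-1$. Let $F$ be the $\mathcal F_{t-1}$-measurable set of patterns that would flip some switch, for some admissible $d$, at time $t$. The switch associated with an image pair is waiting for the cell of one of its endpoints. Hence every image pair has an endpoint in $F$. The marginal bounds on the matching give
$$m\le2\nu\{\xi:\zeta+D\xi\in F\}.$$

A flip thus occurs at each time with conditional probability at least $m/4$. By binomial domination, there are at least $mT/10$ flips, except with probability $e^{-cmT}$. Some admissible $d$ then receives at least $n$ of them. Since $mT\ge T^{\beta-o(1)}$, a union bound covers all $w$.

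The output is therefore within $2r$ of $u^\circ$, and within $3r$ of $u$. ∎

### 7.4 Proof of Lemma 4

Since $\mu_{Du}(z)=\mu_u(Dz)$, it suffices to prove (5) for $D=I$. Write $\mu=\mu_u$.

**Pair probabilities.** For independent $z,z'\sim V$, put $y=\bar z\cdot\bar z'=\cos\theta$ and
$$\Psi=q^{-2}\,\sigma\big(|u\cdot\bar z|\le\omega,\ |u\cdot\bar z'|\le\omega\big).$$
By (F2), $q=2\omega c_{s,1}(1+O(s^{-3}))\ge\omega$, so $\Psi\le1/\omega$. For nonparallel $z,z'$, the two constraints define a parallelogram of area $4\omega^2/\sin\theta$. Hence
$$\Psi\le\frac{1-\frac1{2s}+O(s^{-2})}{\sin\theta}.\tag{9}$$

Given the absolute values of all coordinates, $y$ is a Rademacher sum with variance at most $A/s$. Thus $\mathbb Ey^6=O(s^{-3})$ and $\mathbb P(|y|>1/2)\le2e^{-s/(8A)}$. Invariance gives $\mathbb Ey^2=1/s$ and
$$\mathbb Ey^4\le3\big[s(\mathbb E\bar z_1^4)^2+s(s-1)(\mathbb E\bar z_1^2\bar z_2^2)^2\big]\le\frac{3A^2}{s^3}+\frac3{s(s-1)}.$$

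A line through the origin contains at most $2N$ points of the support. By condition 2, parallel pairs contribute at most $2/s^3$ to $\mathbb E\Psi$. For nonparallel pairs, apply Cauchy–Schwarz with (9) and condition 3. Together these give
$$\mathbb E[\Psi;\ |y|>1/2]=O(s^{-3}).\tag{10}$$

**Isotropy.** Let $W=\int\bar z\bar z^\top d\mu$ and $\Pi=I-uu^\top$. For $|y|\le1/2$ we have $1/\sin\theta\le1+y^2/2+y^4$. By (9) and (10),
$$\mathbb E\|W\|_F^2=\mathbb E[y^2\Psi]\le\Big(1-\frac1{2s}\Big)\Big(\frac1s+\frac3{2s^2}\Big)+O(s^{-3})=\frac1{s-1}+O(s^{-3}).$$
Also $\mathbb E\operatorname{tr}W=1$ and $\operatorname{tr}(W\Pi)\ge(1-\omega^2)\operatorname{tr}W$. Expanding the square gives
$$\mathbb E\Big\|W-\frac{\Pi}{s-1}\Big\|_F^2=O(s^{-3}).\tag{11}$$

**Centering.** Let $b=\int\operatorname{sgn}(u\cdot z)\bar z\,d\mu$. If $|y|\le1/2$, the joint density of $(u\cdot\bar z,u\cdot\bar z')$ on $[-\omega,\omega]^2$ is constant up to a factor $1+O(s\omega^2)$. The constant part integrates to zero against the product of the two signs. With (10), this gives $\mathbb E\|b\|^2=O(s^{-3})$.

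**Proof of (5).** The expected $\mu$-mass of $\{|u\cdot\bar z|<\omega/s^2\}$ is $O(s^{-2})$. By Markov's inequality, with probability $1-o(1)$ this mass, $\|b\|$ and the norm in (11) are all at most $s^{-5/4}$. On this event, the total mass $\operatorname{tr}W$ is at most 2.

For any unit $v$ with $|v\cdot u|\le3/4$, put $g(z)=\operatorname{sgn}(u\cdot z)\,v\cdot\bar z\in[-1,1]$. Almost surely $u\cdot z\ne0$ on the support of $V$, so
$$\int g_+\,d\mu\ge\tfrac12\big(v^\top Wv-\|b\|\big)\ge\frac7{32s}-s^{-5/4}\ge\frac1{5s}.$$
It follows that $\mu\{g\ge1/(20s)\}\ge1/(10s)$. Remove the points with $|u\cdot\bar z|<\omega/s^2$. By the symmetry $z\mapsto-z$, half of the remaining mass has $u\cdot z>0$. These points satisfy
$$\omega/s^2\le u\cdot z\le\omega\|z\|\le20s\omega\,v\cdot z,$$
which proves (5).

**Proof of (6).** Let $\chi(z)=s^{-1/2}(\mathbf 1\{z_i=k\}-\mathbf 1\{z_i=-k\})_{i\le s}$. Conditionally on absolute values, $\chi(z)\cdot\chi(z')$ is a Rademacher sum with variance at most $1/s$. By (9) and (10),
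$$\mathbb E\Big\|\int\chi^{\otimes6}d\mu\Big\|^2=\mathbb E\big[(\chi(z)\cdot\chi(z'))^6\Psi\big]=O(s^{-3}).$$
Thus $\sup_{\|v\|=1}\int(v\cdot\chi)^6d\mu=O_P(s^{-3/2})$. Take $v=D\mathbf 1/\sqrt s$ and apply Markov's inequality. ∎

### 7.5 Proof of Lemma 5

Choose $a'\in(a,a^*(\tau_0))$. By the definition of $a^*$, we have $\rho a'-\Lambda(\rho)\le\tau_0-2a'$ for all $\rho$. Write
$$C_1=\mathbb E\log\frac{P_1(\xi)}{\nu(\xi)},\qquad C_2=a'+\mathbb E\log\frac{P(\xi,\xi')}{\nu(\xi)}=C_1+a'-H(\xi'\mid\xi).$$
We find $P$ and $\rho$ with $H(\xi-\xi')\ge a'$ and $\max(C_1,C_2)\le\rho a'-\Lambda(\rho)$. Define probability laws $Q_\rho\propto\nu^{1/(1+\rho)}$ and $V_\rho\propto B^{1/\rho}$. Their entropies are continuous in $\rho$.

*Case $a'\le H(Q_1)$.* Take $\rho=0$ if $a'\le H(\nu)$. Otherwise take $\rho\in(0,1]$ with $H(Q_\rho)=a'$. Let $P=Q_\rho\otimes Q_\rho$. Then $H(\xi-\xi')\ge H(\xi'\mid\xi)\ge a'$, and
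$$C_2\le C_1=\rho H(Q_\rho)-\Lambda(\rho)=\rho a'-\Lambda(\rho).$$

*Case $a'>H(Q_1)$.* Take $\rho=1$ if $a'\le H(V_1)$. Otherwise take $\rho>1$ with $H(V_\rho)=a'$. This is possible because $H(V_\rho)$ tends to $\infty$ in the Poisson case and to $\log3>a'$ in the Bernoulli case. Let
$$P(x,x')=\sqrt{\nu(x)\nu(x')}\ \frac{V_\rho(x-x')}{B(x-x')}.$$
Then $\xi-\xi'\sim V_\rho$. Exchangeability gives $\mathbb E\log\nu(\xi)=\mathbb E\log\sqrt{\nu(\xi)\nu(\xi')}$, and so
$$C_2=a'+(\rho-1)H(V_\rho)-\Lambda(\rho)=\rho a'-\Lambda(\rho).$$
If $\rho=1$, then $H(\xi'\mid\xi)=H(Q_1)<a'$. If $\rho>1$, then $H(\xi'\mid\xi)\le H(V_\rho)=a'$. In both cases $C_1\le C_2$.

The required inequalities are strict because $a<a'$. All the sums converge absolutely, so the inequalities survive conditioning $P$ on a large square $\{0,\dots,K\}^2$. ∎

### 7.6 Proof of Lemma 6

**Step 1: a law for pairs when $\tau_0<\infty$.** We choose an exchangeable law $P$ on $\mathbb N^2$ and numbers $\omega,m_0$.

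- If $\tau_0>0$, take $P$ from Lemma 5 with $a=(1-\epsilon/2)a^*(\tau_0)$. Let its three inequalities hold with slack $3\gamma>0$. Put $\omega=e^{-sa}$ and $m_0=e^{-s(\tau_0-2a-\gamma)}$.
- If $\tau_0=0$, give each of $(0,1)$ and $(1,0)$ mass $\frac12\min\{\nu(0),\nu(1)\}$. Put the remaining mass on the diagonal so that $P_1=\nu$. Set $\omega=T^{-1/2+\epsilon/4}$ and $m_0=1$.

In both cases $\omega=\delta^{1-\epsilon/2+o(1)}$, and $\xi-\xi'$ is nondegenerate and bounded by a fixed integer $K$. Fix a sufficiently small $\beta>0$. Then $Tm_0\omega^2\ge T^\beta$.

Draw $(x,x')\sim P^{\otimes s}$ and put $z=x-x'$. Let $V$ be the law of $z$ conditioned on each empirical frequency of the $|z_i|$ being within $\beta$ of its expectation. This event has probability tending to one. On it, $\|z\|^2\ge cs$ and
$$V(z)\le2\exp\{-s(H(\xi-\xi')-O(\beta))\}.$$
Nonparallel integer vectors of norm at most $N$ have $\sin\theta\ge N^{-2}$. So Lemma 4 applies with $N=K\sqrt s$.

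Call a pair *regular* if it and its reversal both satisfy
$$\|x\|\le R/2,\qquad P_1^{\otimes s}(x)\le\frac{\nu(x)}{m_0},\qquad P^{\otimes s}(x,x')\le\frac{e^{-\beta s}\omega\,\nu(x)}{m_0}.\tag{12}$$
Call $z\in\operatorname{supp}V$ *balanced* if its imbalances in (6) are at most $\beta s$ for all $k\le K$. The empirical frequencies of a balanced $z$ are within $\beta$ of the law of $\xi-\xi'$.

Given any balanced $z$, the pair is regular with conditional probability at least $1/2$. To see this, note that the coordinate pairs are independent given $z$. The norm bound follows from $\mathbb E(\|x\|^2\mid z)=O(s)=o(R^2)$. For $\tau_0>0$, the other two bounds follow from Lemma 5 and Chebyshev's inequality for the log-likelihood ratios, whose summands are bounded. For $\tau_0=0$, they follow from $P_1=\nu$, $\omega=e^{-o(s)}$ and $P^{\otimes s}(x,x')/\nu(x)\le2^{-\|z\|_0}$.

Define the symmetric measure
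$$\pi_u(x,x')=q^{-1}P^{\otimes s}(x,x')\,\mathbf 1\{(x,x')\text{ regular},\ z\in\operatorname{supp}V,\ |u\cdot\bar z|\le\omega\}.$$
The unconditioned law of $z$ is at least $V/2$. By (5) and (6), with probability $1-o(1)$ the measure $\pi_{Du}$ gives mass at least $1/(150s)$ to the pairs whose difference lies in the set in (5). This holds simultaneously for all $D$ and $v$.

**Step 2: bounding the marginals.** Put $Y_u(x)=\sum_{x'}\pi_u(x,x')/\nu(x)$. For fixed $x$, give each regular partner $x'$ the weight $P^{\otimes s}(x,x')/(q\nu(x))$. By (12) and $q\ge\omega$, these weights sum to at most $1/(\omega m_0)$, and each is at most $e^{-\beta s}/m_0$.

The Gram determinant of $d$ linearly independent integer vectors is at least one. If these vectors lie in $[-K,K]^s$ and $d\le s-2$, then (F2) bounds the probability that all satisfy $|u\cdot\bar z|\le\omega$ by
$$s^{d/2}(2N\omega)^d=(2Ks\omega)^d.$$
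A subspace of dimension at most $k$ contains at most $(2K+1)^k$ integer points of this cube, because it projects injectively onto some $k$ coordinates.

Expand $\mathbb EY_u(x)^k$ as a sum over $k$ partners. Each successive difference either raises the rank or lies in the span of the preceding ones. For $k=o(s)$, this gives
$$\mathbb EY_u(x)^k\le\Big(\frac{2Ks+(2K+1)^ke^{-\beta s}}{m_0}\Big)^k\le\Big(\frac{3Ks}{m_0}\Big)^k.$$
Take $k=\lceil4s\log(2R)/(\beta\log T)\rceil$, which is $o(s)$ because $R=T^{o(1)}$. Markov's inequality gives
$$\sigma\big(Y_u(x)>3KsT^{\beta/2}/m_0\big)\le(2R)^{-2s}.$$
There are at most $(2R)^s$ choices of $(x,D)$. With probability $1-o(1)$, therefore, $Y_{Du}(x)\le3KsT^{\beta/2}/m_0$ for all of them.

Dividing $\pi_{Du}$ by this bound and restricting to the set in (5) yields the required matchings. Their mass is at least $m=m_0T^{-\beta/2}/(450Ks^2)$, and $Tm\omega^2\ge T^{\beta/3}$.

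**Step 3: the case $\tau_0=\infty$.** In the Bernoulli model, let $V$ be uniform on $\{z\in\{0,\pm1\}^s:\|z\|_0\ge s/2\}$. Lemma 4 applies with $N=\sqrt s$ and $\omega=s^43^{-s}$.

In the Poisson model, let $K=\lfloor\tau^{1-\epsilon/2}\rfloor$. Take independent coordinates uniform on $\pm\{K+1,\dots,2K\}$, with $N=2K\sqrt s$ and $\omega=K^{1-s}$. Conditions 1 and 2 of Lemma 4 are immediate, and $N\le2(\log T)^{1-\epsilon/2}\le R/2$.

For condition 3, $\sin\theta\le t$ forces $|z_1z_i'-z_iz_1'|\le4sK^2t$ for all $i$. Given $z$ and $z_1'$, these events are independent for $i\ge2$, each with probability at most $4st+1/(2K)$. A nonzero sine is at least $1/(4sK^2)$, so we may assume $1/(2K)\le\sqrt{st}$. Using six coordinates gives $\mathbb P(0<\sin\theta\le t)\le C(st)^3$. Integration gives $\mathbb E[\sin^{-2}\theta;\ \sin\theta\ne0]=O(s^2)$.

In both models, (3) shows that $\omega\le\delta^{1-\epsilon/2-o(1)}$. For each $D$ and $v$, take one $z$ from (5), and use the single pair $(z_+,z_-)$ of its positive and negative parts. Both endpoints have $\nu$-mass at least $e^{-O(s)}$ in the Bernoulli model and $e^{-O(sK\log K)}$ in the Poisson model. These bounds are $T^{-o(1)}$, as is $\omega$. So we may take $m$ with $Tm\omega^2=T^{1-o(1)}$. ∎

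### 7.7 Proof of Lemma 7

For large $K$ and a constant $\gamma'>0$, consider the symmetric convex body
$$\mathcal B=\{z:\ |u\cdot z|\le\gamma'K^{1-s},\ \|\Pi z\|\le K\},\qquad\Pi=I-uu^\top.$$
Its volume is a positive constant independent of $K$. By (F2), it contains a nonzero integer point with probability at most
$$\sum_{0<\|z\|\le2K}\frac{\sqrt s\,\gamma'K^{1-s}}{\|z\|}\le C_s\gamma'.$$
Choose $\gamma'$ so that this is at most $\gamma$. The exceptional set is invariant under sign changes.

Outside it, (F3) provides $s$ independent integer vectors in a bounded multiple of $\mathcal B$. Rounding coordinates in this basis shows that every translate of $A\mathcal B$ contains an integer point, for a constant $A=A(s,\gamma')$.

Set $K=\ell/(10sA)$ and $\eta=A\gamma'K^{1-s}$. For a unit $v$ with $|v\cdot u|\le3/4$, choose an integer point
$$z\in2\eta u+3AK\frac{\Pi v}{\|\Pi v\|}+A\mathcal B.$$
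Since $\|\Pi v\|>0.66$, we have
$$\eta\le u\cdot z\le3\eta,\qquad v\cdot z\ge AK,\qquad\|z\|\le5AK.$$
Thus $\|z\|_1\le\ell/2$, and Stirling's formula gives $\nu(z_\pm)\ge T^{-1/2-o(1)}$. The pair $(z_+,z_-)$ with mass $T^{-2/3}$ is the required matching, with $r=3\eta/(AK)\asymp\ell^{-s}$.

For arbitrary $u$, use $A=1$, $\eta=\sqrt s$ and the body $\{|u\cdot z|\le\sqrt s,\ \|\Pi z\|\le K\}$. It contains a ball of radius $\sqrt s$, so every translate contains an integer point. The same construction gives $r=30s^{3/2}/\ell$. ∎

### 7.8 Proof of Theorem 3

**Prediction.** With probability $1-o(1)$, all counts at times $1,\dots,T$ are at most $U$. On this event, each update lowers $\operatorname{avg}(X_{t+1,i}-p(X_t))^2$ by more than $k^{-2}$. The loop therefore ends in fewer than $k^2U^2$ updates, with no violating $\phi$. The running time is polynomial.

All dictionary functions that could arise belong to a deterministic family whose logarithmic size is
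$$O\big(k^2U^2\log(M+kU^2)\big)=T^{2/5+o(1)}.$$
By (F1), with probability $1-o(1)$ we have $|\operatorname{avg}Z_{t+1,i}\phi(X_t)|\le1/k$ for all nodes and all members of this family. So every $\phi$ in the final dictionary satisfies
$$|\operatorname{avg}(\lambda_{t+1,i}-p_i(X_t))\phi(X_t)|\le2/k.\tag{13}$$

Redefine $f_i^*$ outside $[-\sqrt{s^*}U,\sqrt{s^*}U]$ so that it has slope $L$ there, and let $g$ be a non-decreasing right inverse. Then $|g|\le\sqrt{s^*}U+U/L$ on $[0,U]$. Monotonicity and the Lipschitz bound give
$$(\lambda_{t+1,i}-p_i(X_t))^2\le L\,(\lambda_{t+1,i}-p_i(X_t))\,\big(u_i^*\cdot X_t-g(p_i(X_t))\big).$$
The function $p_i$ takes values in the grid $(kU)^{-1}\mathbb Z$. Hence the last factor is a linear combination of dictionary functions, with coefficients of total absolute value $O(\sqrt{s^*}U)$. By (13),
$$\operatorname{avg}(\lambda_{t+1,i}-p_i(X_t))^2\le T^{-1/5+o(1)}.\tag{14}$$

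**Edges.** Make three successive replacements in $\widehat C_{ij}$:

1. Replace $p_i(X_{t-1})$ by $\lambda_{t,i}$, using (14) and Cauchy–Schwarz.
2. Replace $X_{t+1,j}$ by $F(X_t)$, where $F(x)=f_j^*(u_j^*\cdot x)$. Here use (F1) with weights $Z_{t,i}/U$ clipped to $[-1,1]$.
3. Replace $F(X_t)Z_{t,i}$ by its conditional mean. Its conditional sub-exponential norm is bounded, so the martingale Bernstein inequality bounds the probability of an average deviation above $T^{-1/10}$ by $2e^{-cT^{4/5}}$.

With probability $1-o(1)$, simultaneously for all $i$,
$$\big|\widehat C_{ij}-\operatorname{avg}\mathbb E[F(X_t)Z_{t,i}\mid\mathcal F_{t-1}]\big|\le T^{-1/10+o(1)}.$$

In the Poisson case, with $e_i$ the $i$th coordinate vector, the conditional mean equals
$$\lambda_{t,i}\,\mathbb E[F(X_t+e_i)-F(X_t)\mid\mathcal F_{t-1}].$$
In the Bernoulli case, it is $\lambda_{t,i}(1-\lambda_{t,i})$ times the expected change in $F$ when coordinate $i$ goes from 0 to 1. Both vanish if $u_{ji}^*=0$.

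Otherwise the conditional mean has the sign of $u_{ji}^*$. Its magnitude is at least $c\kappa|u_{ji}^*|$ by (A3), since $\|X_{t,S}\|\le R-1$ with conditional probability at least $1/2$. The threshold $T^{-1/20}$ separates the two cases whenever $|u_{ji}^*|\ge T^{-1/30}$. ∎

### 7.9 Other supporting facts

**(F1) Martingale concentration.** Let $b_t$ be $\mathcal F_t$-measurable, with $|b_t|\le1$ and $\sum_t b_t^2\le n$. For $0<a\le2\lambda_+$,
$$\mathbb P\Big(\Big|\sum_tb_tZ_{t+1,i}\Big|>an\Big)\le2e^{-a^2n/(4\lambda_+)}.$$
This is the Chernoff bound obtained from $\mathbb E(e^{\vartheta Z_{t+1,i}}\mid\mathcal F_t)\le e^{\lambda_+\vartheta^2}$, which holds in both models for $|\vartheta|\le1$.

**(F2) Projections of the sphere.** For $s\ge2$, $\sigma(|u_1|\le r)\le r\sqrt s$. For $d\le s-2$, the projection of $u\sim\sigma$ onto a $d$-dimensional subspace has density $c_{s,d}(1-\|y\|^2)^{(s-d-2)/2}$ on the unit ball, where
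$$c_{s,d}=\frac{\Gamma(s/2)}{\pi^{d/2}\,\Gamma((s-d)/2)}\le s^{d/2}.$$
In particular, $2\pi c_{s,2}=s-2$, and Stirling's formula gives $2\pi c_{s,1}^2=s-\frac32+O(1/s)$.

**(F3) Minkowski's second theorem** (Cassels, 1959, Chapter VIII). Let $\mathcal B\subset\mathbb R^s$ be a symmetric convex body. Let $t_k$ be the least $t$ for which $t\mathcal B$ contains $k$ linearly independent integer vectors. Then $t_1\cdots t_s\operatorname{vol}(\mathcal B)\le2^s$. In particular, if $\mathcal B$ contains no nonzero integer point, then $t_s\le2^s/\operatorname{vol}(\mathcal B)$.
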